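# Efficient Optimistic Approachability in Unknown Linear Systems via Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown linear system that is shared with an opponent, when many quadratic specifications must be met at once. The opponent knows the system, moves after the learner, and has unbounded actions. Building on the Lagrangian relaxation of Abeille and Lazaric (2020), we assign to each noise vector its own optimistic plan, obtained from a trust-region problem, and we execute the sum of these plans. We prove that such a controller can change its plan at every step at no cost. As a result, Blackwell's approachability theorem carries over to unknown linear systems with its original rate. Given one controller with finite worst-case costs, a polynomial-time algorithm comes within $\widetilde O(1/\sqrt T)$ of the best guarantee available to any controller that knows the dynamics. The bound does not depend on the number of specifications, and it holds on a single trajectory along which the system may be unidentifiable. Finally, we show that this rate requires observing the opponent's actions: from states and costs alone, the regret with $d$ inputs can be $\Omega(T^{1-2/(d-1)})$.

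## 1 Introduction

A controller is rarely judged by a single cost, and it is rarely the only agent acting on a system. It has to keep several signals within their budgets while a load, a neighbouring subsystem or a competitor reacts to what it does. For repeated games, Blackwell (1956) determined which convex sets of requirements can be enforced against every opponent, and showed that their violation can be driven to zero at rate $1/\sqrt T$. For unknown linear systems, this rate is well understood in the linear quadratic regulator (LQR), which has one cost and no opponent. We ask whether Blackwell's theorem holds for unknown linear systems, at the same rate and in polynomial time.

**Exploration in LQR.** Abbasi-Yadkori and Szepesvári (2011) obtained $\widetilde O(\sqrt T)$ regret by optimism. Efficient versions rely on semidefinite programming (Cohen et al., 2019), on a Lagrangian relaxation of the confidence ellipsoid (Abeille and Lazaric, 2020), or on a cost bonus (Bartos et al., 2026). Certainty equivalence with input noise achieves the same rate (Mania et al., 2019; Simchowitz and Foster, 2020). All these analyses start from an accurate estimate of the dynamics, which an opponent can withhold. If it plays a linear function of the state, no excitation by the learner separates its effect from that of the plant. Cassel et al. (2022) avoid an identification phase by combining optimism with disturbance feedback, in a setting where no opponent acts on the state.

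**Linear-quadratic games.** With a known model, one specification leads to a zero-sum game (Başar and Bernhard, 1995), and several are usually handled by searching for a single linear controller (Scherer et al., 1997). Zhang et al. (2021) study policy optimization from a robustly stabilizing controller. Recent online results assume persistent excitation (Wang et al., 2026), players who all explore (Chu et al., 2026), or known dynamics (Barakat et al., 2025).

**Approachability.** Shimkin and Shwartz (1993) extended Blackwell's theorem to known finite stochastic games, and Yu et al. (2021) obtained finite-time rates in unknown episodic tabular games. The common scheme is to reweight the specifications online and to play optimally for the current weights (Abernethy et al., 2011). Without resets, each change of policy causes a transient, which is a known obstacle even for a single agent (Cheung, 2019). Restarting a $\sqrt T$-regret learner on blocks of length $N$ gives a bound of order $T/\sqrt N+\sqrt{NT}$, hence $T^{3/4}$ at best.

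In this paper, we give a polynomial-time algorithm whose cumulative violation is within $\widetilde O(\sqrt T)$ of the known-model optimum over *all* controllers. The main step is a superposition inequality, which bounds the cost of a trajectory by a sum of static games, one per noise vector, with no term for switching. We then relax each static game by dualizing its dynamics. The resulting optimistic problem is non-convex, but it is a trust-region problem however large the confidence set is. We are not aware of an earlier finite-time approachability theorem for unknown linear systems.

Several ingredients are borrowed. The quadratic bonus and the reduction to one quadratic constraint follow Abeille and Lazaric (2020). Disturbance feedback and impulse responses are standard (Agarwal et al., 2019; Anderson et al., 2019), and we estimate the noise as Cassel et al. (2022) do. Optimism about actions that the opponent has not yet used goes back to Brafman and Tennenholtz (2002). Our martingale multipliers are a form of information relaxation (Brown et al., 2010).

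## 2 Preliminaries

The state $x_t\in\mathbb R^n$, the learner's input $u_t\in\mathbb R^d$ and the opponent's input $v_t\in\mathbb R^m$ obey
$$x_{t+1}=A_*x_t+B_*u_t+E_*v_t+\epsilon_t=\theta_*z_t+\epsilon_t,\qquad x_0=0,\tag{1}$$
where $z_t=(x_t,u_t,v_t)\in\mathbb R^p$ and $p=n+d+m$. The case $m=0$ is allowed. At each step the learner selects $u_t$. The opponent then selects any $v_t$, knowing $\theta_*$, the learner's algorithm and the history including $u_t$. The learner observes $v_t$ and $x_{t+1}$. Let $\mathcal F_t$ be the history up to the choice of $v_t$.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm, and $\|X\|_P^2=\mathrm{Tr}(X^\top PX)$. Sums over $t$ run from $0$ to $T-1$, with $T\ge2$.

**Assumption 1.** *Given $\mathcal F_t$, the noise $\epsilon_t$ has mean zero, identity covariance, and $\sigma$-sub-Gaussian coordinates.*

A *specification* is a pair $(C,b)$ with $C$ symmetric. It asks that the time average of $c(z_t)=z_t^\top Cz_t$ be at most $b$. A typical example is the mixed $H_2/H_\infty$ cost $c(z)=\|x\|_Q^2+\|u\|^2-\ell^2\|v\|^2$. We are given a compact convex set $\mathcal C$ of specifications onto which we can project, such as the convex hull of a finite list. The largest violation after $T$ steps is $f(\widehat\Sigma_T)$, where
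$$\widehat\Sigma_T=\frac1T\sum_tz_tz_t^\top,\qquad f(\Sigma)=\max_{(C,b)\in\mathcal C}\{\mathrm{Tr}(C\Sigma)-b\}.$$

**Assumption 2.** *For a known $\kappa\ge2$, we have $\|\theta_*\|_2\le\kappa$. Every $(C,b)\in\mathcal C$ satisfies $\|C\|_2\le\kappa$ and $|b|\le\kappa$, and admits a matrix $0\preceq P\preceq\kappa I$ such that*
$$c(z)+\|\theta_*z\|_P^2-\|x\|_P^2\le-\|z\|^2/\kappa\qquad\text{for all }z=(x,0,v).$$

Thus the input $u=0$ has finite worst-case costs, with a margin. It need not meet any budget $b$. The matrix $P$ is unknown and may depend on $C$. If a known controller $K_0$ has this property instead, we take $u-K_0x$ as the input, which changes $\kappa$ by a polynomial in $\kappa$ and $\|K_0\|_2$. For $m=0$, this is the usual assumption of a stabilizing controller.

The next assumption is the usual positivity of the state and input costs. We need it only to identify the optimum over all controllers.

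**Assumption 3.** *Every $(C,b)\in\mathcal C$ satisfies $c(z)\ge\|z\|^2/\kappa$ for all $z=(x,u,0)$.*

**Proposition 1.** *Under Asm. 1–3, for each $(C,b)\in\mathcal C$ the recursion*
$$\|x\|_{S_{k+1}}^2=\min_u\max_v\{c(z)+\|\theta_*z\|_{S_k}^2\},\qquad S_0=0,$$
*converges to a matrix $P_C$. Let*
$$f_*=\sup_{(C,b)\in\mathcal C}\{\mathrm{Tr}(P_C)-b\}.$$
*For every controller with square-integrable inputs, even one that knows $\theta_*$, some opponent forces $\mathbb Ef(\widehat\Sigma_T)\ge f_*-\mathrm{poly}(p,\kappa)/T$.*

**The learning problem.** The learner knows $\mathcal C,\kappa,\sigma,T$ and a confidence level $\delta\in(0,1/2)$. It knows neither $\theta_*$ nor $f_*$. Its regret is
$$\mathcal R_T=T\big(f(\widehat\Sigma_T)-f_*\big).$$
With one specification and no opponent, this is the regret of LQR.

We use the constants
$$\alpha=\frac1{4\kappa},\quad H=22\kappa^7,\quad D=100n\kappa^{10},\quad\rho=D^2,\quad\gamma=\frac1D,\quad h=\Big\lceil\frac{\log T}{\log(1+\gamma)}\Big\rceil,$$
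the noise radius $\bar\epsilon=\sigma\sqrt{2n\log(16nT/\delta)}$, and a threshold $Z\ge1$ fixed at the end of the analysis. From now on, $O(\cdot)$ hides a fixed polynomial in $p,\kappa,\sigma,\log(T/\delta)$ that does not involve $Z$. The notation $O_Z(\cdot)$ may also hide a polynomial in $Z$.

We call $0\preceq P\preceq\kappa I$ a *storage matrix for $C$ with margin $a$* if
$$g(z):=c(z)+\|\theta_*z\|_P^2-\|x\|_P^2-H\|u\|^2\le-a\|z\|^2\qquad\text{for all }z\in\mathbb R^p.\tag{2}$$
The matrix in Asm. 2 has margin $2\alpha$ (App. B).

We estimate $\theta_*$ by regularized least squares on the regressors $\tilde z_s=z_s\mathbf 1\{\|z_s\|\le Z\}$. The running design matrix and estimate are
$$\widetilde V_t=I+\sum_{s<t}\tilde z_s\tilde z_s^\top,\qquad\tilde\theta_t=\Big(\sum_{s<t}x_{s+1}\tilde z_s^\top\Big)\widetilde V_t^{-1}.$$
The learner works with a copy $(\widehat\theta_t,V_t)$ of this pair. It refreshes the copy whenever $\det\widetilde V_t$ exceeds twice the determinant of the copy. We recall the standard guarantees.

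**Proposition 2** (Abbasi-Yadkori and Szepesvári, 2011; see Props. 1–2 of Abeille and Lazaric, 2020)**.** *Let $\beta=\sigma\sqrt{2n\log(8n/\delta)+np\log(1+TZ^2)}+\kappa\sqrt n$. With probability at least $1-\delta/8$, for all $t<T$,*
$$\|(\widehat\theta_t-\theta_*)V_t^{1/2}\|\le\beta.\tag{3}$$
*Moreover, there are at most $p\log_2(1+TZ^2)$ refreshes, and $\sum_t\|\tilde z_t\|_{V_t^{-1}}^2\le2(1+Z^2)p\log(1+TZ^2)$.*

## 3 A Superposition Principle Without Switching Costs

In this section we reduce a trajectory to a sequence of static problems. A *plan* is a sequence $M=(M_1,\dots,M_h)$ of $d\times n$ matrices. At step $s$, before $\epsilon_s$ is drawn, the learner selects a plan $M^s$ and commits to answering $\epsilon_s$ with the input $M_i^s\epsilon_s$ at step $s+i$. If the noise were observed, the total input would be
$$\bar u_t=\sum_{i=1}^hM_i^{t-i}\epsilon_{t-i},\tag{4}$$
where terms with a negative time index vanish. A new plan applies only to new noise, and earlier plans run to completion.

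A *response* is a sequence $F=(F_1,\dots,F_h)$ of $p\times n$ matrices with row blocks $F_i^x,F_i^u,F_i^v$. Squared norms and inner products of sequences are summed over $i$, and $c(F_i)=\mathrm{Tr}(F_i^\top CF_i)$. With $F_0=0$, define
$$(\mathcal A_\theta F)_i=\begin{pmatrix}F_i^x-\theta F_{i-1}\\F_i^u\end{pmatrix},\qquad\overline M_i=\begin{pmatrix}\mathbf 1\{i=1\}I\\M_i\end{pmatrix}.$$
The equation $\mathcal A_{\theta_*}F=\overline M$ says that the columns of $F$ are noise-free trajectories which start from the coordinate vectors and follow the plan. The opponent's block is free. For $\Gamma\succ0$ and a penalty $R>0$, the least energy compatible with $M$ is
$$e(\Gamma,M)=\min_F\big\{\|F\|_\Gamma^2+2R\,\|\mathcal A_{\theta_*}F-\overline M\|\big\}.\tag{5}$$

**Lemma 1.** *Let Asm. 1 hold, with $\|\theta_*\|_2\le\kappa$ and $R=O(1)$. Let $M^t$ and $\Gamma_t$ be $\mathcal F_t$-measurable, with $\|M^t\|\le\rho$ and $\Gamma_t\succeq\alpha I$. With probability at least $1-\delta/2$, the following holds for all weights $w_t\in[0,1]$ such that $w_t=1$ whenever $\|z_t\|>Z$:*
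$$\begin{aligned}\sum_t(1-w_t)\|z_t\|_{\Gamma_t}^2\ge{}&\sum_te(\Gamma_t,M^t)\\&-O\Big(Z\sqrt T+\sum_t\|u_t-\bar u_t\|+\sum_{t\ge1}\|\Gamma_t^{-1}-\Gamma_{t-1}^{-1}\|_2+\sum_tw_t\|z_t\|\Big).\end{aligned}$$

By (2), the cost equals a negative definite form, up to the input energy and a telescoping term. A lower bound on energy is therefore an upper bound on cost. The lemma holds for every opponent, and its error does not involve $M^t-M^{t-1}$. We need this because the optimistic plan minimizes a non-convex function, so it may jump after an arbitrarily small change in the cost.

## 4 A Lagrangian Formulation of the Optimistic Plan

### 4.1 The Static Game with Relaxed Dynamics

Fix $(C,b)\in\mathcal C$ and a pair $(\widehat\theta,V)=(\widehat\theta_t,V_t)$. We let the opponent choose the entire response $F$, and we dualize the estimated dynamics with a multiplier $\Lambda$. Let $\widehat r=\mathcal A_{\widehat\theta}F-\overline M$ and $\tau_i=\min\{1,(1+\gamma)^i/T\}$. Define
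$$\mathcal L(F;M,\Lambda)=\sum_{i=1}^h\Big[(1-\tau_i)c(F_i)+H\tau_i\|M_i\|^2\Big]-2\langle\Lambda,\widehat r\rangle-2H\|\widehat r\|^2-\mu\|F\|_{V^{-1}}^2,\tag{6}$$
where $\mu=8H\beta^2+\sqrt T$.

The last term charges the opponent for responses in directions that the data have not covered. The weights $\tau_i$ gradually replace the cost by the bound $H\|u\|^2$ from (2), which lets us end the game after $h$ steps without knowing $P$. The learner solves
$$\min_{\|M\|^2+\|\Lambda\|^2\le\rho^2}q(M,\Lambda),\qquad q(M,\Lambda)=\max_F\mathcal L(F;M,\Lambda).\tag{7}$$

**Lemma 2.** *Under Asm. 2 and (3), the part of $\mathcal L$ of degree two in $F$ is at most $-\frac\mu2\|F\|_{V^{-1}}^2$. Hence $q$ is a polynomial of degree at most two, whose coefficients are obtained by solving a linear system.*

Problem (7) thus minimizes a possibly indefinite quadratic over a Euclidean ball. Such a trust-region problem can be solved globally by a search over one multiplier. The time is polynomial in the dimension and in the logarithms of the coefficients and of the inverse accuracy (Moré and Sorensen, 1983; Ye, 1992). The estimate $\widehat\theta$ need not be close to $\theta_*$.

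### 4.2 Optimism and Validity

We describe the plans with which the learner competes through the optimality conditions of the opponent's best response.

**Definition 1.** *Let $\mathcal U\subseteq\mathbb R^p$ be a subspace. A certificate for $C$ on $\mathcal U$ consists of matrices $F_i^\sharp,\Xi_i\in\mathbb R^{p\times n}$ and $\Lambda_i^\sharp\in\mathbb R^{(n+d)\times n}$, for $i\ge1$, each of norm at most $D(1-1/D)^i$. The columns of $F_i^\sharp$ lie in $\mathcal U$, those of $\Xi_i$ lie in $\mathcal U^\perp$, and*
$$F_1^{\sharp x}=I,\qquad F_{i+1}^{\sharp x}=\theta_*F_i^\sharp,\qquad CF_i^\sharp+\theta_*^\top\Lambda_{i+1}^{\sharp x}=\begin{pmatrix}\Lambda_i^\sharp\\0\end{pmatrix}+\Xi_i.\tag{8}$$
*Its value is $\sum_{i\ge1}c(F_i^\sharp)$.*

We call a matrix $X$ *$\kappa$-stable* if $\|X^i\|_2\le\kappa(1-1/\kappa)^i$ for all $i\ge0$. Given a gain $L$ of the opponent, let $\mathcal K_L$ be the set of gains $K$ such that $\|K\|_2\le\kappa$ and $A_*+B_*K+E_*L$ is $\kappa$-stable. Let $\Sigma_{K,L}$ be the stationary covariance of $z_t$ under $u=Kx$ and $v=Lx$.

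**Lemma 3.** *Let Asm. 2 hold and let $(C,b)\in\mathcal C$.*

1. *Under Asm. 3, there is a certificate for $C$ on $\mathbb R^p$ with value $\mathrm{Tr}(P_C)$.*
2. *If $\|L\|_2\le\kappa$, $A_*+E_*L$ is $\kappa$-stable and $K\in\mathcal K_L$, there is a certificate for $C$ on $\{z:v=Lx\}$ with value $\mathrm{Tr}(C\Sigma_{K,L})$.*

The relaxed value is optimistic with respect to every certificate that is consistent with the data.

**Lemma 4.** *Let Asm. 2 and (3) hold. If all past $z_s$ lie in $\mathcal U$ and $C$ has a certificate on $\mathcal U$ with value $J$, then the minimum in (7) is at most $J+O_Z(1/\sqrt T)$.*

In the other direction, the relaxed value dominates the bound on the true cost that Lemma 1 provides.

**Lemma 5.** *There is a choice $R=O(1)$ with the following property. Let Asm. 2 and (3) hold, let $P$ be a storage matrix for $C$ with margin $\alpha$, and define $\Gamma$ by $\|z\|_\Gamma^2=-g(z)+2\mu\|z\|_{V^{-1}}^2$. Then every pair $(M,\Lambda)$ feasible in (7) satisfies*
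$$\mathrm{Tr}(P)+H\|M\|^2-e(\Gamma,M)\le q(M,\Lambda)+O_Z(1/\sqrt T).$$

## 5 Efficient Approachability via Superposition

### 5.1 The Algorithm

We update the current specification $(C_t,b_t)$ by online gradient ascent. The gradients $z_tz_t^\top$ are unbounded, so we discount the steps around large excursions with the weights
$$w_t=\max\Big\{\frac1T,\ \max_{s<T:\,\|z_s\|>Z}(1+\gamma)^{-|t-s|}\Big\}.\tag{9}$$
These weights vary slowly enough for Asm. 2 to control the discounted part of the trajectory, for all specifications at once. Since $(1+\gamma)^h\ge T$, the weight $w_{t-h}$ is known at the end of step $t$.

**Algorithm SupLQ.** Start from any $(C_0,b_0)\in\mathcal C$. At each step $t$:

1. Update $(\widehat\theta_t,V_t)$. Solve (7) for $(C_t,\widehat\theta_t,V_t)$ to accuracy $1/T$, and call the resulting plan $M^t$. If the inequality of Lemma 2 fails, set $M^t=0$.
2. Play $u_t=\sum_{i=1}^hM_i^{t-i}\widehat\epsilon_{t-i}$, and observe $v_t$ and $x_{t+1}$.
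3. Let $\widehat\epsilon_t$ be the projection of $x_{t+1}-\widehat\theta_tz_t$ onto the ball of radius $\bar\epsilon$.
4. Let $(C_{t+1},b_{t+1})$ be the projection of $(C_t,b_t)+\nabla_{t-h}/\sqrt T$ onto $\mathcal C$. Here $\nabla_s=\big((1-w_s)z_sz_s^\top,-1\big)$ for $s\ge0$, and $\nabla_s=0$ for $s<0$.

### 5.2 Regret

**Theorem 1.** *Let Asm. 1–3 hold, and let $Z$ be a sufficiently large fixed polynomial in $p,\kappa,\sigma,\log(T/\delta)$. Against every opponent, with probability at least $1-\delta$, SupLQ satisfies*
$$f(\widehat\Sigma_T)\le f_*+\frac{\mathrm{poly}(p,\kappa,\sigma,\log(T/\delta))}{\sqrt T}.$$
*Each step uses one projection onto $\mathcal C$ and $\mathrm{poly}(p,\kappa,\sigma,\log(T/\delta))$ arithmetic operations.*

This is Blackwell's theorem for the set of symmetric matrices $\mathcal S=\{\Sigma:f(\Sigma)\le0\}$. If $f_*>0$, Prop. 1 shows that no controller can make the expected distance to $\mathcal S$ vanish against all opponents. If $f_*\le0$, SupLQ comes within distance $O(1/\sqrt T)$ of $\mathcal S$ without knowing the dynamics. Indeed, by Asm. 3, subtracting a multiple of $\mathrm{diag}(I,I,0)$ from $\Sigma$ shows that its distance to $\mathcal S$ is at most $\kappa\max\{f(\Sigma),0\}$.

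The same algorithm also takes advantage of an opponent that plays a fixed linear policy. This does not require Asm. 3.

**Theorem 2.** *Let Asm. 1–2 hold, with $Z$ as above. Suppose that $v_t=Lx_t$ for an unknown $L$ such that $\|L\|_2\le\kappa$ and $A_*+E_*L$ is $\kappa$-stable. With probability at least $1-\delta$,*
$$f(\widehat\Sigma_T)\le\inf_{K\in\mathcal K_L}f(\Sigma_{K,L})+\frac{\mathrm{poly}(p,\kappa,\sigma,\log(T/\delta))}{\sqrt T}.$$

If there is no opponent and $A_*$ is stable, Asm. 2 holds for every compact $\mathcal C$ once $\kappa$ is large enough. Thm. 2 then covers any number of average quadratic constraints, including indefinite ones.

## 6 Discussion

We comment on the complexity, the rate and the benchmark, and then on the information that the learner needs.

**Computational complexity.** SupLQ solves one trust-region problem of dimension $hn(n+2d)$ per step. For a finite list of specifications, the projection is a convex quadratic program. On plain LQR, the method of Abeille and Lazaric (2020) is much cheaper, since it solves only polylogarithmically many Riccati equations in total. We have not optimized our polynomial factors.

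**Regret.** The order $\sqrt T$ cannot be improved, because it is already necessary in LQR (Simchowitz and Foster, 2020). The result also bears on the comparison between confidence-based and isotropic exploration made by Abeille and Lazaric. Noise on $u_t$ cannot excite directions that the opponent avoids. The bonus in (6) instead lets the learner ignore these directions until they are used.

**The benchmark.** In general $f_*$ is not attained by a linear time-invariant controller, and hence not by the saddle-point gain of any single weighted game. App. G gives two specifications for which $f_*$ is at most $7/3$ up to an arbitrarily small constant, while every such controller has a worst-case value of at least $3$.

**Hidden actions.** In tabular episodic Markov games, square-root regret is possible without observing the opponent (Liu et al., 2026). In our setting it is not, even for one specification and exactly observed costs.

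**Theorem 3.** *Let $d\ge2$ and $T\ge3$. There are a specification and a family of systems with $n=m=2$, satisfying Asm. 1–3 with $\sigma=1$ and $\kappa=12$, with the following property. For every randomized learner that observes $x_t$ and $c(z_t)$ but not $v_t$, some system in the family and some opponent give, with probability at least $1/4$,*
$$\mathcal R_T\ge T^{1-2/(d-1)}/288-7.$$

The main remaining restriction is Asm. 2, which requires one known controller with finite worst-case cost for all specifications. We leave open what can be achieved when this controller must also be learned.

## A Notation and Structure of the Appendix

We abbreviate $\theta=\theta_*$ and $\mathcal A=\mathcal A_{\theta_*}$, and we use semicolons to stack blocks. The operator $\mathcal A$ is surjective. Its adjoint is $(\mathcal A^*\Lambda)_i=(\Lambda_i;0)-\theta^\top\Lambda_{i+1}^x$, with $\Lambda_{h+1}=0$.

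- App. B contains the storage and concentration inequalities.
- App. C treats the known-model game (Prop. 1 and Lemma 3).
- App. D proves the superposition principle (Lemma 1).
- App. E analyzes the relaxation (Lemmas 2, 4 and 5).
- App. F proves Thms. 1 and 2.
- App. G contains the two separations of Sect. 6.

## B Preliminaries

### B.1 Storage matrices

Let $P$ be as in Asm. 2, and let $z^\circ=(x,0,v)$. The quadratic form $c(z)+\|\theta z\|_P^2-\|x\|_P^2$ has operator norm at most $3\kappa^3$. It is therefore at most
$$-\|z^\circ\|^2/\kappa+6\kappa^3\|z^\circ\|\|u\|+3\kappa^3\|u\|^2\le-\|z^\circ\|^2/(2\kappa)+21\kappa^7\|u\|^2.$$
This gives (2) with margin $2\alpha$. We also record that
$$\|\theta z\|_P^2\le\kappa^3\|z\|^2,\qquad\gamma\kappa^3\le\alpha/2.\tag{10}$$

### B.2 High-probability events

By a union bound over coordinates, the event $\mathcal E=\{\max_{t<T}\|\epsilon_t\|\le\bar\epsilon\}$ has probability at least $1-\delta/8$.

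**Proposition 3.** *For $0\le s,s'<T$, let the vector $a_s$ be $\mathcal F_s$-measurable and the matrix $W_{s,s'}$ be $\mathcal F_{\max(s,s')}$-measurable. Suppose that all have norm at most a constant $a$, and that $W_{s,s'}=0$ when $|s-s'|>h$. Outside an event of probability $\delta/8$, we have on $\mathcal E$*
$$\Big|\sum_sa_s^\top\epsilon_s+\sum_{s,s'}\epsilon_s^\top W_{s,s'}\epsilon_{s'}-\sum_s\mathrm{Tr}(W_{s,s})\Big|=O(a\sqrt T).$$

*Proof.* In each off-diagonal term, replace the earlier noise vector $\epsilon$ by $\epsilon\mathbf 1\{\|\epsilon\|\le\bar\epsilon\}$. This changes nothing on $\mathcal E$. Group the terms by their larger time index $s$. By Asm. 1, each group has mean zero given $\mathcal F_s$. It is bounded by $O(a)(1+\|\epsilon_s\|^2)$, so it is conditionally sub-exponential with parameter $O(a)$. Bernstein's inequality for martingales gives the claim. ∎

## C The Known-Model Game (Proofs of Prop. 1 and Lemma 3)

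**Step 1 (Riccati recursion).** Let $P$ be given by Asm. 2, and let $0\preceq S\preceq P$. By Asm. 2, the $v$-block of $C+\theta^\top S\theta$ is at most $-I/\kappa$. The maximum over $v$ of $c(z)+\|\theta z\|_S^2$ is thus a quadratic form in $(x,u)$. Taking $v=0$ and using Asm. 3 shows that this form is at least $(\|x\|^2+\|u\|^2)/\kappa$. Its minimum over $u$ is attained, and taking $u=0$ shows that the minimum is at most $\|x\|_P^2$.

The recursion therefore maps $\{0\preceq S\preceq P\}$ to itself, continuously and monotonically. Hence $S_k$ increases to a fixed point $P_C\preceq P$. Write the optimizer at the fixed point as $z=Gx$, with $G=(I;K;L)$. The first-order conditions in $u$ and $v$, together with the fixed-point equation, give
$$(C+\theta^\top P_C\theta)G=(P_C;0;0).\tag{11}$$

**Step 2 (decay).** Fix $x$ and let $z_i=G(\theta G)^{i-1}x$. Let $z_i^\circ$ be the noise-free trajectory from $x$ with the same inputs $u_i$ and with $v=0$. Set $\Delta_i=z_i^\circ-z_i$. Consider the quadratic form
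$$Q_k(z)=\sum_{i\le k}c(z_i)+\|\theta z_k\|_{P_C}^2.$$
By (11), $Q_k(z)=\|x\|_{P_C}^2$, and the cross term between $z$ and $\Delta$ telescopes to $(\Delta_1^x)^\top P_Cx=0$. Since $\Delta^u=0$ and $P_C\preceq P$, Asm. 2 gives $Q_k(\Delta)\le0$. Thus, by Asm. 3,
$$\frac1\kappa\sum_{i\le k}\|u_i\|^2\le Q_k(z^\circ)\le\kappa\|x\|^2.$$
Summing (2) along $z$ and using $Q_k(z)\ge0$ gives $2\alpha\sum_{i\le k}\|z_i\|^2\le(\kappa+H\kappa^2)\|x\|^2$. Hence
$$\Phi(x):=\sum_{i\ge1}\|z_i\|^2\le D_0\|x\|^2,\qquad D_0=46\kappa^{10}.$$
Now $\Phi(\theta Gx)\le\Phi(x)-\|x\|^2\le(1-1/D_0)\Phi(x)$, so $\|z_i\|^2\le D_0(1-1/D_0)^{i-1}\|x\|^2$.

Take $F_i^\sharp=G(\theta G)^{i-1}$, $\Lambda_i^\sharp=(P_CF_i^{\sharp x};0)$ and $\Xi_i=0$. Then (8) follows from (11), and the value telescopes to $\mathrm{Tr}(P_C)$. As $D\ge2D_0$, all norms are at most $2\kappa\sqrt{nD_0}(1-1/D)^i\le D(1-1/D)^i$. This proves part 1 of Lemma 3.

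**Step 3 (lower bound).** The opponent knows $\theta$, so it can recover the past noise. It simulates $x_{t+1}^\sharp=\theta Gx_t^\sharp+\epsilon_t$ from $x_0^\sharp=0$, and plays $v_t=Lx_t^\sharp$. Let $z_t^\sharp=Gx_t^\sharp$ and $\Delta_t=z_t-z_t^\sharp$. Then $\Delta_t^v=0$, and $\Delta_{t+1}^x=\theta\Delta_t$ is $\mathcal F_t$-measurable. By (11),
$$\mathbb E\sum_tc(z_t^\sharp)=T\,\mathrm{Tr}(P_C)-\mathbb E\|x_T^\sharp\|_{P_C}^2,\qquad\mathbb E\sum_t\Delta_t^\top Cz_t^\sharp=-\mathbb E\,(\theta\Delta_{T-1})^\top P_Cx_T^\sharp.$$
Asm. 3 gives $\sum_tc(\Delta_t)\ge\|\Delta_{T-1}\|^2/\kappa$. Expanding $c(z_t^\sharp+\Delta_t)$ and completing the square yields
$$\mathbb E\sum_tc(z_t)\ge T\,\mathrm{Tr}(P_C)-(\kappa+\kappa^5)\,\mathbb E\|x_T^\sharp\|^2.$$
By Step 2, $\mathbb E\|x_T^\sharp\|^2\le nD_0$. Choosing $(C,b)$ within $1/T$ of the supremum defining $f_*$ proves Prop. 1.

**Step 4 (linear opponents).** Let $K,L$ now be as in part 2 of Lemma 3. Put $G=(I;K;L)$, $G_0=(I;0;L)$ and $F_i^\sharp=G(\theta G)^{i-1}$. Define
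$$\Lambda_i^{\sharp x}=\sum_{j\ge0}\big((\theta G_0)^\top\big)^jG_0^\top CF_{i+j}^\sharp,\qquad W_i=CF_i^\sharp+\theta^\top\Lambda_{i+1}^{\sharp x}.$$
Then $\Lambda_i^{\sharp x}=G_0^\top W_i=W_i^x+L^\top W_i^v$. So (8) holds with $\Lambda_i^{\sharp u}=W_i^u$ and $\Xi_i=(-L^\top W_i^v;0;W_i^v)$, whose columns are orthogonal to $\{v=Lx\}$.

Both $\theta G$ and $\theta G_0$ are $\kappa$-stable. In units of $\sqrt n(1-1/\kappa)^i$, the norms of $F_i^\sharp$, $\Lambda_i^{\sharp x}$, $W_i$ and $\Xi_i$ are therefore at most $4\kappa^2$, $8\kappa^6$, $12\kappa^7$ and $24\kappa^8$, which suffices. Finally $\sum_iF_i^\sharp F_i^{\sharp\top}=\Sigma_{K,L}$, which gives the value. ∎

## D Superposition (Proof of Lemma 1)

We work on $\mathcal E$ and apply Prop. 3 twice, so the failure probability is at most $3\delta/8$.

**Step 1 (a dual sequence).** Write the penalty in (5) as a maximum over $\|\Lambda\|\le R$. The minimax theorem gives
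$$e(\Gamma,M)=\max_{\|\Lambda\|\le R}\big\{2\langle\Lambda,\overline M\rangle-\|\mathcal A^*\Lambda\|_{\Gamma^{-1}}^2\big\}.\tag{12}$$
The maximizer is unique because $\mathcal A^*$ is injective, and it is continuous in $(\Gamma,M)$. For $0\le s<T-h$, let $\Lambda^s$ be the maximizer for $(\Gamma_s,M^s)$, and set $\Lambda^s=0$ for all other $s$. Then $\Lambda^s$ is $\mathcal F_s$-measurable. Define
$$Y^s=\mathcal A^*\Lambda^s,\qquad y_t=\sum_{i=1}^hY_i^{t-i}\epsilon_{t-i}.$$
We have $\|y_t\|=O(1)$. The inequality $\|z\|_\Gamma^2\ge2y^\top z-\|y\|_{\Gamma^{-1}}^2$ gives
$$(1-w_t)\|z_t\|_{\Gamma_t}^2\ge2y_t^\top z_t-\|y_t\|_{\Gamma_t^{-1}}^2-O(w_t\|z_t\|).\tag{13}$$

**Step 2 (the linear term).** Let $\widehat F_i^s=z_{s+i}\epsilon_s^\top$. Then
$$\sum_ty_t^\top z_t=\sum_s\langle Y^s,\widehat F^s\rangle=\sum_s\langle\Lambda^s,\mathcal A\widehat F^s\rangle.$$
By (1) and (4), the two blocks of $(\mathcal A\widehat F^s)_i$ are
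$$\epsilon_{s+i-1}\epsilon_s^\top+\mathbf 1\{i=1\}\theta z_s\epsilon_s^\top,\qquad\sum_{j=1}^hM_j^{s+i-j}\epsilon_{s+i-j}\epsilon_s^\top+(u_{s+i}-\bar u_{s+i})\epsilon_s^\top.$$
Dropping the terms in $u-\bar u$ costs $O(\sum_t\|u_t-\bar u_t\|)$. Replacing $z_s$ by $\tilde z_s$ costs $O(\sum_tw_t\|z_t\|)$.

What remains has the form required by Prop. 3, with $a=O(Z)$. Indeed, the coefficient of a product of $\epsilon_s$ and $\epsilon_{s'}$ involves only multipliers and plans with index $s$ or $s'$. The diagonal terms are those with $i=1$ in the first block and $j=i$ in the second, and their traces add up to $\langle\Lambda^s,\overline{M^s}\rangle$. Hence
$$\sum_ty_t^\top z_t\ge\sum_s\langle\Lambda^s,\overline{M^s}\rangle-O\Big(Z\sqrt T+\sum_t\|u_t-\bar u_t\|+\sum_tw_t\|z_t\|\Big).$$

**Step 3 (the quadratic term).** We have
$$\|y_t\|_{\Gamma_t^{-1}}^2=\sum_{t-h\le s,s'<t}\epsilon_s^\top(Y_{t-s}^s)^\top\Gamma_t^{-1}Y_{t-s'}^{s'}\epsilon_{s'}.$$
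In each term, replace $\Gamma_t$ by $\Gamma_{\max(s,s')}$. The index moves by at most $h$, so the total error is $O(\sum_{t\ge1}\|\Gamma_t^{-1}-\Gamma_{t-1}^{-1}\|_2)$. After summing over $t$, Prop. 3 applies with $a=O(1)$, and the diagonal traces are $\|Y^s\|_{\Gamma_s^{-1}}^2$. Thus
$$\sum_t\|y_t\|_{\Gamma_t^{-1}}^2\le\sum_s\|\mathcal A^*\Lambda^s\|_{\Gamma_s^{-1}}^2+O\Big(\sqrt T+\sum_{t\ge1}\|\Gamma_t^{-1}-\Gamma_{t-1}^{-1}\|_2\Big).$$

Summing (13) and using (12) proves the claim with the sum of $e(\Gamma_s,M^s)$ restricted to $s<T-h$. Taking $F=0$ in (5) shows that each of the at most $h$ missing terms is $O(1)$. ∎

## E The Lagrangian Relaxation

For a response $F$ and a plan $M$, let $r=\mathcal AF-\overline M$ and $\varphi=\|F\|_{V^{-1}}$. By (3),
$$\|r-\widehat r\|=\|(\mathcal A-\mathcal A_{\widehat\theta})F\|\le\beta\varphi.\tag{14}$$

### E.1 Concavity (Proof of Lemma 2)

We first show that every response $\Delta$ satisfies
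$$\sum_{i=1}^h(1-\tau_i)c(\Delta_i)\le H\|\mathcal A\Delta\|^2.\tag{15}$$
Let $P$ be given by Asm. 2 and write $\mathcal A\Delta=(a_i;\Delta_i^u)_i$, so that $\Delta_i^x=\theta\Delta_{i-1}+a_i$. Sum (2) over $i\le k$, and drop the terms $-\|\theta\Delta_k\|_P^2$ and $-\alpha\|\Delta_k\|^2$. This gives
$$\sum_{i\le k}c(\Delta_i)\le\sum_{i\le k}\Big[\|\theta\Delta_{i-1}+a_i\|_P^2-\|\theta\Delta_{i-1}\|_P^2-\alpha\|\Delta_{i-1}\|^2+H\|\Delta_i^u\|^2\Big].$$
The first three terms in the bracket add up to at most $(\kappa+\kappa^4/\alpha)\|a_i\|^2\le H\|a_i\|^2$. So each partial sum is at most $H\|\mathcal A\Delta\|^2$. Since $1-\tau_i$ is non-increasing and lies in $[0,1]$, the left side of (15) is a combination of partial sums with non-negative weights of total at most one. This proves (15).

By (14) and (15), the part of $\mathcal L$ of degree two in $F$ is at most
$$H\|\mathcal AF\|^2-2H\|\mathcal A_{\widehat\theta}F\|^2-\mu\varphi^2\le(2H\beta^2-\mu)\varphi^2\le-\mu\varphi^2/2.$$
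The function $\mathcal L$ has degree two jointly in $(F,M,\Lambda)$. Its maximizer in $F$ is therefore affine in $(M,\Lambda)$, and $q$ has degree at most two. ∎

### E.2 Optimism (Proof of Lemma 4)

Truncate the certificate at $h$, and take $M=F^{\sharp u}$ and $\Lambda=\Lambda^\sharp$. This pair is feasible, since $\|M\|^2+\|\Lambda\|^2\le2D^3\le\rho^2$.

For all $i\ge1$ we have $\tau_i(1-1/D)^i\le1/T$, and $\tau_i=1$ for $i\ge h$. It follows that
$$\sum_{i=1}^h\big[(1-\tau_i)c(F_i^\sharp)+H\tau_i\|M_i\|^2\big]\le J+O(1/T).$$
By (8), it also follows that the sequence $\big((1-\tau_i)CF_i^\sharp\big)_{i\le h}$ is within $O(1/T)$ of $\mathcal A^*\Lambda+\Xi$.

Let $F$ be any response and let $\Delta=F-F^\sharp$, so that $\mathcal A\Delta=r$. Expanding around $F^\sharp$ and using (15) gives
$$\begin{aligned}\mathcal L(F;M,\Lambda)\le{}&J+O\big((1+\|\Delta\|)/T\big)+2\langle\Xi,\Delta\rangle+2\langle\Lambda,r-\widehat r\rangle\\&+H\|r\|^2-2H\|\widehat r\|^2-\mu\varphi^2.\end{aligned}$$
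We bound these terms in turn.

- Since $V\preceq(1+TZ^2)I$, we have $\|\Delta\|\le\sqrt{1+TZ^2}\,\varphi+O(1)$.
- The matrix $V$ acts as the identity on $\mathcal U^\perp$. Hence $\langle\Xi,\Delta\rangle=\langle\Xi,F\rangle\le\|\Xi\|_V\,\varphi=\|\Xi\|\varphi$.
- By (14), $\langle\Lambda,r-\widehat r\rangle\le\rho\beta\varphi$, and the second line is at most $-\mu\varphi^2/2$.

Therefore $\mathcal L\le J+O(1/T)+O_Z(\varphi)-\mu\varphi^2/2\le J+O_Z(1/\sqrt T)$, uniformly in $F$. ∎

### E.3 Validity (Proof of Lemma 5)

Let $F$ attain the minimum in (5). Comparing with $F=0$ gives $\alpha\|F\|^2\le2R\|\overline M\|$. Hence $\|F\|$ and $\|r\|$ are $O(1+\sqrt R)$. In this proof the hidden factors do not depend on $R$.

By (2),
$$\sum_ig(F_i)\le\sum_i(1-\tau_i)g(F_i)-\alpha\sum_i\tau_i\|F_i\|^2.$$
In the first sum on the right, replace $\|F_1^x\|_P^2$ by $\mathrm{Tr}(P)$, each $\|F_{i+1}^x\|_P^2$ by $\|\theta F_i\|_P^2$, and each $\|F_i^u\|^2$ by $\|M_i\|^2$. The total error is $O(1+\sqrt R)\|r\|$. As $\tau_{h+1}=1$, the terms involving $P$ then add up to
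$$-(1-\tau_1)\mathrm{Tr}(P)+\sum_i(\tau_{i+1}-\tau_i)\|\theta F_i\|_P^2.$$
By $\tau_{i+1}-\tau_i\le\gamma\tau_i$ and (10), the last sum is at most $\alpha\sum_i\tau_i\|F_i\|^2$. Since $\tau_1\le2/T$, we obtain
$$\mathrm{Tr}(P)+H\|M\|^2+\sum_ig(F_i)\le\sum_i\big[(1-\tau_i)c(F_i)+H\tau_i\|M_i\|^2\big]+O(1/T)+O(1+\sqrt R)\|r\|.$$
By (6) and (14), the sum on the right is at most
$$q(M,\Lambda)+2\rho(\|r\|+\beta\varphi)+4H\|r\|^2+(4H\beta^2+\mu)\varphi^2.$$
Finally, $-e(\Gamma,M)=\sum_ig(F_i)-2\mu\varphi^2-2R\|r\|$. Combining these relations gives
$$\mathrm{Tr}(P)+H\|M\|^2-e(\Gamma,M)\le q(M,\Lambda)+O(1/T)+\big[2\rho\beta\varphi-\tfrac\mu2\varphi^2\big]+\big[O(1+\sqrt R)-2R\big]\|r\|.$$
The first bracket is at most $2\rho^2\beta^2/\mu=O_Z(1/\sqrt T)$. The second is non-positive for a large enough $R=O(1)$. ∎

## F Regret of SupLQ (Proofs of Thms. 1 and 2)

Let $\mathcal U$ be a subspace containing all $z_t$. Suppose that each $(C,b)\in\mathcal C$ has a certificate on $\mathcal U$ with value $J(C)$, and set $\bar f=\sup_{(C,b)\in\mathcal C}\{J(C)-b\}$. We prove that, for a suitable $Z=O(1)$,
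$$T\big(f(\widehat\Sigma_T)-\bar f\big)\le O(\sqrt T).\tag{16}$$
By Lemma 3, we may take $\bar f=f_*$ in Thm. 1 and $\bar f=f(\Sigma_{K,L})$ in Thm. 2.

We work on the intersection of $\mathcal E$, the event (3), the event of Lemma 1, and two further instances of Prop. 3. It has probability at least $1-\delta$. It depends neither on the certificates nor on the specification fixed below.

### F.1 Regret decomposition

Fix $(C,b)\in\mathcal C$ and write $c_t(z)=z^\top C_tz$. Since $J(C_t)-b_t\le\bar f$,
$$\sum_t\big(c(z_t)-b\big)-T\bar f\le\mathcal R^{\rm exc}+\mathcal R^{\rm dual}+\mathcal R^{\rm game},$$
where
$$\mathcal R^{\rm exc}=\sum_tw_tc(z_t),\qquad\mathcal R^{\rm dual}=\sum_t\big\langle\nabla_t,(C,b)-(C_t,b_t)\big\rangle,\qquad\mathcal R^{\rm game}=\sum_t\big[(1-w_t)c_t(z_t)-J(C_t)\big].$$
Let $N$ be the number of steps with $\|z_t\|>Z$, and set
$$S=\sum_tw_t\|z_t\|^2,\qquad\Omega=\sum_tw_t(1+\|z_t\|).$$
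By (9), $w_t=1$ at these $N$ steps, and
$$|w_{t+1}-w_t|\le\gamma w_t,\qquad\sum_tw_t\le1+3N/\gamma,\qquad N\le\min\{\Omega,S/Z^2\}.\tag{17}$$

Projection is non-expansive, so $\|\widehat\epsilon_t-\epsilon_t\|\le\min\{2\bar\epsilon,\beta\|z_t\|_{V_t^{-1}}\}$. We use the first bound at the $N$ large steps, and the second, with Prop. 2 and Cauchy–Schwarz, at the others. This gives
$$\|u_t\|+\|\bar u_t\|=O(1),\qquad\sum_t\|u_t-\bar u_t\|\le O_Z(\sqrt T)+O(\Omega).\tag{18}$$

**Bounding $\mathcal R^{\rm exc}$.** Let $P$ be a storage matrix for $C$ with margin $2\alpha$. By (2) and $x_0=0$,
$$\mathcal R^{\rm exc}\le\sum_t\big[w_{t+1}\|\theta z_t+\epsilon_t\|_P^2-w_t\|\theta z_t\|_P^2+Hw_t\|u_t\|^2\big]-2\alpha S.$$
By (10), (17) and (18), this is at most $-\frac32\alpha S+O(\Omega)$.

**Bounding $\mathcal R^{\rm dual}$.** Write $a_t=(C_t,b_t)$ and $a=(C,b)$. We have $\|\nabla_t\|\le1+Z^2$, and hence $\|a_{t+1}-a_t\|\le(1+Z^2)/\sqrt T$. The regret bound of projected gradient ascent (Zinkevich, 2003) gives
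$$\sum_{t<T-h}\langle\nabla_t,a-a_{t+h}\rangle\le\tfrac12\big(\mathrm{diam}(\mathcal C)^2+(1+Z^2)^2\big)\sqrt T.$$
Replacing $a_{t+h}$ by $a_t$ costs at most $h(1+Z^2)^2\sqrt T$. The last $h$ terms contribute $O_Z(1)$. Thus $\mathcal R^{\rm dual}\le O_Z(\sqrt T)$.

**Bounding $\mathcal R^{\rm game}$.** We first select storage matrices that rarely change. Time $0$ is a reset, and a new reset occurs whenever $C_t$ is at operator distance more than $\alpha$ from its value at the last reset. At a reset, let $P_t$ be the storage matrix for $C_t$ with margin $2\alpha$ and least Frobenius norm. Between resets, keep $P_t$ fixed. Then $P_t$ is $\mathcal F_t$-measurable and has margin $\alpha$ for $C_t$. There are $O_Z(\sqrt T)$ resets.

Let $g_t$ be the form (2) for $(C_t,P_t)$, and let $\Gamma_t\succeq\alpha I$ be the corresponding matrix in Lemma 5. By definition,
$$c_t(z_t)=\big(\|x_t\|_{P_t}^2-\|\theta z_t\|_{P_t}^2\big)+H\|u_t\|^2+2\mu\|z_t\|_{V_t^{-1}}^2-\|z_t\|_{\Gamma_t}^2.$$
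We multiply by $1-w_t$, sum over $t$, and treat the four terms separately.

*The storage term.* For $t<T$ we have $(1-w_t)\|x_t\|^2\le Z^2$, so replacing $P_t$ by $P_{t-1}$ in $(1-w_t)\|x_t\|_{P_t}^2$ costs at most $\kappa Z^2$ per reset. Shifting the index and using (10) and (17), the first term contributes at most
$$\sum_t(1-w_t)\big(2\epsilon_t^\top P_t\theta z_t+\|\epsilon_t\|_{P_t}^2\big)+\tfrac12\alpha S+O(\Omega)+O_Z(\sqrt T).$$
Since $\|(1-w_t)z_t-\tilde z_t\|\le w_t\|z_t\|$, the sum is at most $\sum_t(2\epsilon_t^\top P_t\theta\tilde z_t+\|\epsilon_t\|_{P_t}^2)+O(\Omega)$. By Prop. 3, this is at most $\sum_t\mathrm{Tr}(P_t)+O(\Omega)+O_Z(\sqrt T)$.

*The input term.* Extend (4) to $t<T+h$, keeping only noise indices below $T$. Prop. 3 gives $\sum_{t<T+h}\|\bar u_t\|^2\le\sum_t\|M^t\|^2+O(\sqrt T)$. By (18), the second term contributes at most $H\sum_t\|M^t\|^2+O(\Omega)+O_Z(\sqrt T)$.

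*The bonus term.* By Prop. 2, the third term contributes at most $2\mu\sum_t\|\tilde z_t\|_{V_t^{-1}}^2=O_Z(\sqrt T)$.

*The energy term.* At a reset or a refresh, $\|\Gamma_t^{-1}-\Gamma_{t-1}^{-1}\|_2\le1/\alpha$. At any other step, this quantity is at most $\|C_t-C_{t-1}\|_2/\alpha^2$. The total variation is therefore $O_Z(\sqrt T)$. By Lemma 1 and (18), the fourth term contributes at most $-\sum_te(\Gamma_t,M^t)+O(\Omega)+O_Z(\sqrt T)$.

By Lemma 2, the algorithm solves (7) at every step. Lemmas 5 and 4 then give
$$\mathrm{Tr}(P_t)+H\|M^t\|^2-e(\Gamma_t,M^t)\le J(C_t)+O_Z(1/\sqrt T).$$
Adding the four terms, $\mathcal R^{\rm game}\le\frac12\alpha S+O(\Omega)+O_Z(\sqrt T)$.

### F.2 Putting everything together

The three bounds are uniform in $(C,b)$. Hence, for some $k=O(1)$ that does not depend on $Z$,
$$T\big(f(\widehat\Sigma_T)-\bar f\big)\le O_Z(\sqrt T)-\alpha S+k\Omega.$$
Let $k'=k+k^2/(2\alpha)$. Using $k\|z\|\le\frac\alpha2\|z\|^2+\frac{k^2}{2\alpha}$ and (17),
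$$k\Omega\le\frac\alpha2S+k'\Big(1+\frac{3S}{\gamma Z^2}\Big).$$
Any $Z=O(1)$ with $Z^2\ge6k'/(\alpha\gamma)$ makes the total coefficient of $S$ non-positive. This proves (16).

It remains to bound the running time. Testing the inequality of Lemma 2 is a semidefiniteness test in dimension $hpn$. When it holds, the bounds $I\preceq V_t\preceq(1+TZ^2)I$ control the inverse Hessian in $F$. On the event (3) we also have $\|\widehat\theta_t\|_2\le\kappa+\beta$, so the coefficients of $q$ are polynomial in $T$ and the other parameters. The trust-region problem has dimension $hn(n+2d)=O(1)$, and the complexity stated after Lemma 2 gives the claim. ∎

## G Separations

### G.1 Hidden actions (Proof of Thm. 3)

**Step 1 (the systems).** Let $x=(a,y)$ and $v=(v',v'')$. Let the noise $(\epsilon',\epsilon'')$ have independent uniform signs as coordinates. For $\xi\in\mathbb R^d$ with $\|\xi\|=1/2$, consider
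$$a_{t+1}=\epsilon'_t,\qquad y_{t+1}=a_t+\xi^\top u_t+v'_t+\epsilon''_t,\qquad c(z)=a^2+y^2+\|u\|^2-2\|v\|^2,$$
with $b=0$. Asm. 1 and 3 are immediate. Asm. 2 holds with $P=\mathrm{diag}(12,3/2)$, because $\frac32(a+v')^2\le\frac{21}2a^2+\frac74v'^2$. Moreover,
$$\min_u\max_v\big\{\|u\|^2+(a+\xi^\top u+v')^2-2\|v\|^2\big\}=\tfrac43a^2,$$
attained at $u=-\frac43\xi a$. Hence $P_C=\mathrm{diag}(7/3,1)$ and $f_*=10/3$ for every $\xi$.

Let $\lambda=(4T)^{-1/(d-1)}$ and $\eta=\lambda^2/18$. By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains $4T$ points at mutual distance at least $\lambda$. Lifting them to a hemisphere and rescaling gives $4T$ vectors $\xi$ at mutual distance at least $\lambda/2$. These vectors form the family.

**Step 2 (the opponent).** The opponent plays $v'=a/3-\xi^\top u$, so that $y_{t+1}=\frac43a_t+\epsilon''_t$. With $\tilde u=u+\frac43\xi a$, a direct computation gives
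$$\|u\|^2-2v'^2=-\tfrac49a^2+\|\tilde u\|^2-2(\xi^\top\tilde u)^2\ge-\tfrac49a^2+\tfrac12\|\tilde u\|^2.$$
Say that a step *hits* $\xi$ if $\|\tilde u\|^2<2\eta a^2$. At a hit the opponent plays $v''=0$. Otherwise it chooses $v''$ so that $\|u\|^2-2\|v\|^2=(\eta-\frac49)a^2$.

Until the first hit, the learner therefore observes
$$a_{t+1}=\epsilon'_t,\qquad y_{t+1}=\tfrac43a_t+\epsilon''_t,\qquad c(z_t)=(\tfrac59+\eta)a_t^2+y_t^2.\tag{19}$$
This process does not depend on $\xi$.

**Step 3 (counting).** Run the learner on (19). There is no hit at $t=0$, where $a_0=0$. For $t\ge1$ we have $|a_t|=1$, so the points $\frac43\xi a_t$ are at mutual distance at least $2\lambda/3=2\sqrt{2\eta}$. Each step thus hits at most one of the $4T$ vectors, and some $\xi$ is hit with probability at most $1/4$.

The total cost in (19) is
$$\tfrac{10}3T+(T-1)\eta-\tfrac{46}9+\tfrac83\sum_{t=1}^{T-2}\epsilon'_{t-1}\epsilon''_t.$$
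The last sum is symmetric, so it is non-negative with probability at least $1/2$. With probability at least $1/4$, it is non-negative and $\xi$ is never hit. In that case the run on system $\xi$ coincides with (19), and
$$\mathcal R_T\ge T\eta-7\ge T^{1-2/(d-1)}/288-7.\qquad∎$$

### G.2 Linear controllers do not attain $f_*$

Let $x=(a,y_1,y_2)$, $u\in\mathbb R$ and $v\in\mathbb R^2$, with $\theta z=(0,\ a+u+v_1,\ a-u+v_2)$. For $0<\zeta\le1/4$, let $\mathcal C$ be the segment between the two specifications
$$c^{(j)}(z)=y_j^2+\zeta(\|x\|^2+u^2)-2\|v\|^2,\qquad b=0,\qquad j=1,2.$$
Asm. 2–3 hold for large enough $\kappa$, with $P=\mathrm{diag}(22,3/2,3/2)$.

At $\zeta=0$, the game with weights $(s,1-s)$ has value
$$1+\min_k\Big\{\frac{2s}{2-s}(1+k)^2+\frac{2(1-s)}{1+s}(1-k)^2\Big\}=1+\frac{4s(1-s)}{1-s(1-s)}\le\frac73.$$
The minimum is attained at some $|k|\le1$. Using the same input $u=ka$ for $\zeta>0$ changes the value by at most a constant times $\zeta$, uniformly in $s$. Hence $\limsup_{\zeta\to0}f_*\le7/3$.

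Any linear time-invariant controller, with or without memory, plays $u_t=ka_t$ plus terms uncorrelated with $a_t$, for a fixed $k$. By symmetry, suppose that $k\ge0$. The opponent plays $v=(a+u,0)$, except for $v=0$ at the last step. For $1\le t\le T-2$,
$$\mathbb E\big[y_{1,t+1}^2-2\|v_t\|^2\big]=1+2\,\mathbb E(a_t+u_t)^2\ge1+2(1+k)^2\ge3.$$
The remaining terms of $\sum_tc^{(1)}(z_t)$ have non-negative total expectation. Therefore $\mathbb Ef(\widehat\Sigma_T)\ge3-6/T$. ∎
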